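# Lower Bounds for the Farthest Candidate Rule for Split Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The parallel Halpern-type algorithm of Oyewole, Jolaoso, Mewomo and Khan computes one candidate for each demimetric mapping and keeps the one farthest from the current point. We determine the cost of this rule for the split fixed point part of their problem, in any smooth, 2-uniformly convex Banach space $E$ of dimension at least two. With a constant admissible step size and weights $1/(k+3)$, the worst-case residual of the best of $n$ iterates has exact order $(\sqrt n\,\rho_E(1/\sqrt n))^{1/2}$, where $\rho_E$ is the modulus of smoothness. In $\ell_p$, $1<p\le2$, this is $n^{-(p-1)/4}$. There, no deterministic or randomized method which sees only the selected candidates does better, even for linear equations. We also prove that the iteration converges for all data if and only if the norm is uniformly Gâteaux differentiable. Selecting the largest residual instead gives strong convergence and the rate $O(n^{-1/2})$ in all these spaces.

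Key Words: Split feasibility problem, demimetric mapping, parallel algorithm, lower bound, modulus of smoothness, Banach space.

**Contents**

1. Introduction
2. Preliminaries
3. Main Results
4. Examples

## 1. Introduction

Let $S:E\to E_2$ be a bounded linear operator between Banach spaces and let $T_1,\dots,T_M$ be mappings on $E_2$. The split common fixed point problem asks for $x\in E$ such that $T_jSx=Sx$ for all $j$. For metric projections $T_j$ this is a Split Feasibility Problem, and it includes systems of linear equations. The usual step in a Banach space, going back to Schöpfer, Schuster and Louis [17], is
$$y_j(x)=J^{-1}\big(Jx-\mu S^*J_2(I-T_j)Sx\big),\tag{1.1}$$
where $J$ and $J_2$ are the duality mappings of $E$ and $E_2$.

A parallel method computes all the candidates $y_j(x)$ and must then choose among them. Keeping the one farthest from $x$ descends from the remotest set control [1]; see [6,8] for recent work on that control. The rule was used in Banach spaces by Anh and Chung [3], and for split problems in Hilbert spaces by Petrot et al. [15]. Oyewole et al. [14] combined it with (1.1), a Halpern step, and further steps for monotone inclusions and an equilibrium problem. Their convergence theorem assumes that $E$ is 2-uniformly convex and uniformly smooth, and it gives no rate.

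On the other hand, Aoyama, Kimura and Kohsaka [4] proved Halpern-type theorems in uniformly convex spaces that are merely smooth (see also [5]). Moreover, the classical lower bound for subgradient methods in $\ell_p$ is $n^{-1/2}$ for every $p\in(1,2]$ [13]. One might therefore expect that uniform smoothness can be removed from [14], and that the rate $n^{-1/2}$ can be added.

In this paper we show that the selection rule prevents both improvements. Let $E$ be smooth and 2-uniformly convex, with $\dim E\ge2$, and consider the split fixed point part of the algorithm with a constant admissible step size.

1. With the weights $1/(k+3)$ used in [14], the worst-case residual of the best of $n$ iterates has exact order $(\sqrt n\,\rho_E(1/\sqrt n))^{1/2}$ (Theorem 3.2). So a uniform rate exists exactly when $E$ is uniformly smooth.
2. In $\ell_p$, the resulting order $n^{-(p-1)/4}$ is optimal among all methods, randomized or not, that access the problem only through selected candidates. For linear equations with unit rows the optimal order is $n^{-(p-1)/2}$ (Theorem 3.3).
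3. For convergence alone, uniform smoothness can be weakened to uniform Gâteaux differentiability and no further. In every space without that property, two Lipschitz mappings make the iteration diverge (Theorem 3.4).

The lower bounds and counterexamples apply to the full algorithm of [14], since they concern a special case of it. The positive results are proved only for the split fixed point part.

To our knowledge, the lower bounds and the counterexample are new. The convergence half of Theorem 3.4 follows the pattern of [4,16] and uses uniform Gâteaux differentiability as in [11]. The random signs in Theorem 3.3 are a standard device [7,13].

## 2. Preliminaries

Throughout, $E$ is a real, smooth, 2-uniformly convex Banach space with $\dim E\geq2$, and $E_2$ is smooth, strictly convex and reflexive. Weak convergence is written $\rightharpoonup$. The mapping $J$ is a homogeneous bijection and is norm-to-weak continuous. Put
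$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
We fix $L\ge1$ such that $\phi(x,y)\ge\|x-y\|^2/L$. By convex duality [19, Section 3.5], $J^{-1}$ is $L$-Lipschitz and
$$\|\xi+g\|^2\le\|\xi\|^2+2\langle J^{-1}\xi,g\rangle+L\|g\|^2,\qquad \xi,g\in E^*.\tag{2.1}$$
For a nonempty closed convex set $\Gamma$, the generalized projection $\Pi_\Gamma u$ satisfies $\langle x-\Pi_\Gamma u,Ju-J\Pi_\Gamma u\rangle\le0$ for all $x\in\Gamma$ [2].

A mapping $T$ on $E_2$ with fixed point set $F(T)\neq\emptyset$ is $\eta$-*demimetric*, where $\eta<1$, if
$$\langle y-z,J_2(y-Ty)\rangle\ge\tfrac{1-\eta}2\|y-Ty\|^2,\qquad y\in E_2,\ z\in F(T).$$
Then $F(T)$ is closed and convex [18]. We call $T$ a *cutter* if $\eta=-1$. Metric projections are cutters. Replacing $T$ by $I-\frac{1-\eta}2(I-T)$ produces a cutter and only rescales $\mu$ in (1.1), so we work with cutters. We call $T$ *demiclosed* if $y_i\rightharpoonup y$ and $y_i-Ty_i\to0$ imply $Ty=y$.

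The modulus of smoothness is
$$\rho_E(t)=\sup\{\tfrac12(\|x+th\|+\|x-th\|)-1:\ \|x\|=\|h\|=1\},$$
and we write $\omega(t)=\rho_E(t)/t$. The space is uniformly smooth if $\omega(t)\to0$ as $t\to0$. Its norm is *uniformly Gâteaux differentiable* if, for each $h$, the limit of $(\|x+th\|-\|x\|)/t$ as $t\to0$ is uniform over $\|x\|=1$.

We need three known lemmas.

**Lemma 2.1.** [10,12] *The function $\omega$ is nondecreasing, and $\omega(t)\ge t/(2+t)$. There is an absolute constant $C_0$ such that $\omega(\lambda t)\le C_0\lambda\,\omega(t)$ for all $\lambda\ge1$ and $t>0$.*

**Lemma 2.2.** [9, Section II.6] *The following are equivalent:*

(a) *the norm is uniformly Gâteaux differentiable;*

(b) *$J$ is uniformly norm-to-weak continuous on bounded sets;*

(c) *$f_k-f_k'\rightharpoonup0$ whenever $f_k,f_k'\in E^*$ are unit vectors with $\|f_k+f_k'\|\to2$.*

**Lemma 2.3.** [16] *Let $\Phi_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\Phi_{n+1}\le(1-\beta_n)\Phi_n+\beta_n\delta_n$. Suppose $\limsup\delta_{n_k}\le0$ for every subsequence with $\liminf(\Phi_{n_k+1}-\Phi_{n_k})\ge0$. Then $\Phi_n\to0$.*

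The next two lemmas are variants of standard facts.

**Lemma 2.4.** (a) *There is an absolute constant $C$ such that $\|Jx-Jy\|\le C\omega(\|x-y\|)$ for distinct $x,y$ of norm at most $3$.*

(b) *For $0<t\le1/8$ there are unit vectors $\bar x,\bar y$ and a vector $w$ such that, with $d=J\bar x-J\bar y$,*
$$\|\bar x-\bar y\|\le4t,\quad \|d\|\ge\omega(t),\quad\|w\|\le2,\quad\langle w,J\bar x\rangle=0,\quad\langle w,d\rangle\ge\|d\|/2 .$$

*Proof.* (a) Let $\tau=\|x-y\|$, $m=(x+y)/2$ and $s=\|m\|\le 3$. For a unit vector $h$, put $v=(y-x)/2+\tau h$. The convexity of $\frac12\|\cdot\|^2$ gives
$$\tau\langle h,Jy-Jx\rangle\le\tfrac12\big(\|m+v\|^2+\|m-v\|^2\big)-\|m\|^2\le2s^2\rho_E(3\tau/s)+4\tau^2,$$
where the first term on the right is absent if $s=0$. By Lemma 2.1, the right side is at most $(18C_0+32)\tau\omega(\tau)$.

(b) Take unit vectors $v,h$ with $\|v+th\|+\|v-th\|\ge2+\rho_E(t)$. Let $\bar x,\bar y$ be the normalizations of $v+th$ and $v-th$. Each is within $2t$ of $v$. Since $\langle v+th,J\bar x\rangle+\langle v-th,J\bar y\rangle\ge2+\rho_E(t)$, we get $\langle h,d\rangle\ge\omega(t)$. Also
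$$0\le\langle\bar x,d\rangle\le\langle\bar x-\bar y,d\rangle\le\|d\|/2.$$
Choose a unit vector $h'$ with $\langle h',d\rangle=\|d\|$ and put $w=h'-\langle h',J\bar x\rangle\bar x$. □

**Lemma 2.5.** *Every weakly null sequence in $E^*$ has a subsequence $\{g_k\}$ such that $\|\sum\alpha_kg_k\|^2\le C\sum\alpha_k^2$ for some $C$ and all finitely supported $\alpha$.*

*Proof.* We may assume $\|g_k\|\le1$. By compactness, we can choose the terms successively so that $|\langle J^{-1}h,g_k\rangle|\le2^{-k}\|h\|$ for all $h\in\operatorname{span}(g_1,\dots,g_{k-1})$. By (2.1), the norms $N_k$ of the partial sums satisfy $N_k^2\le(1+4^{-k})N_{k-1}^2+(1+L)\alpha_k^2$. Iterating gives the result. □

The following lemma allows us to prescribe a cutter along an orbit.

**Lemma 2.6.** *Let $Z$ be a bounded subset of a Hilbert space $H$, let $c\in H$, and let $v:Z\to H$ be Lipschitz with*
$$\inf_{z\in Z}\big(\langle v(z),z-c\rangle-\|v(z)\|^2\big)>0 .$$
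*Then there is a demiclosed Lipschitz cutter $T$ on $H$ with $F(T)=\{c\}$ and $I-T=v$ on $Z$.*

*Proof.* The mapping $U(z)=2v(z)-(z-c)$ satisfies $\|U(z)\|\le\lambda\|z-c\|$ on $Z$ for some $\lambda<1$. Extend $U$ to $H$ by Kirszbraun's theorem. Then replace $U(y)$ by its projection onto the ball of radius $\lambda\|y-c\|$ about $0$. The result is Lipschitz and is unchanged on $Z$.

Define $y-Ty=\frac12(y-c+U(y))$. The bound $\|U(y)\|\le\|y-c\|$ is equivalent to the cutter inequality at $c$. The bound $\|y-Ty\|\ge\frac{1-\lambda}2\|y-c\|$ gives $F(T)=\{c\}$ and demiclosedness. □

We end this section with estimates for the length of a step in $\ell_p$. Let $1<p\le2$ and $1/p+1/q=1$, and put
$$\psi_R(s)=s^{q-1}(R+s)^{2-q}.$$
Note that $\psi_R(s)/s$ is nondecreasing in $s$.

**Lemma 2.7.** *Let $x\in\ell_p$ and $0\ne g\in\ell_q$. Put $R=\|x\|$, $s=\|g\|$, $y=J^{-1}(Jx-g)$ and $\tau=\|x-y\|$. Then:*

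(a) $\tau\ge3^{1-q}\psi_R(s)$;

(b) $\tau\ge\frac13(R+s)^{p-2}\,\big\||x|^{2-p}g\big\|_p$, *with the product taken coordinatewise and $0^0=1$;*

(c) $\tau\le2^{q-1}\psi_R(s)$ *if $x$ and $g$ have disjoint supports.*

*Proof.* If $p=2$ or $x=0$, then $\tau=s$ and all three claims hold. Otherwise write $a^{\langle\alpha\rangle}=|a|^\alpha\operatorname{sgn}a$ and $R'=\|y\|$, so that $|R-R'|\le\min\{\tau,s\}$. We have
$$g=R^{2-p}x^{\langle p-1\rangle}-R'^{\,2-p}y^{\langle p-1\rangle},\qquad |R^{2-p}-R'^{\,2-p}|\le R^{1-p}|R-R'|.$$
Hence, coordinatewise,
$$|g|\le R^{1-p}|R-R'|\,|x|^{p-1}+(R+s)^{2-p}\big|x^{\langle p-1\rangle}-y^{\langle p-1\rangle}\big|.\tag{2.2}$$
Take $\ell_q$ norms in (2.2) and use $|a^{\langle p-1\rangle}-b^{\langle p-1\rangle}|\le2|a-b|^{p-1}$. This gives $s\le3(R+s)^{2-p}\tau^{p-1}$, which is (a).

For (b), multiply (2.2) by $|x|^{2-p}$, use $|a|^{2-p}|a^{\langle p-1\rangle}-b^{\langle p-1\rangle}|\le2|a-b|$, and take $\ell_p$ norms.

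In (c) we have $R'^{\,q}=R^q+s^q$ and $y=(R/R')^{q-2}x-R'^{\,2-q}g^{\langle q-1\rangle}$. Therefore
$$\tau\le R(s/R')^q+s^{q-1}R'^{\,2-q}\le2s^{q-1}R'^{\,2-q},$$
and $R'\ge(R+s)/2$. □

## 3. Main Results

In this section we state the problem and the iteration, determine the rate, and then characterize convergence.

A *problem* consists of a space $E_2$, an operator $S:E\to E_2$ with $\|S\|\le1$, and demiclosed cutters $T_1,\dots,T_M$ on $E_2$ such that
$$\Gamma=\{x\in E:\ Sx\in F(T_j)\text{ for all }j\}\ne\emptyset.\tag{3.1}$$
The *residual* at $x$ is $r(x)=\max_jr_j(x)$, where $r_j(x)=\|Sx-T_jSx\|$. A step size $\mu$ is *admissible* if $0<\mu<2/L$. Given such a $\mu$, points $u,x_0\in E$ and weights $\beta_n\in(0,1)$, we consider
$$\begin{cases}j_n\in\operatorname{argmax}_j\|y_j(x_n)-x_n\|,\\ x_{n+1}=J^{-1}\big(\beta_nJu+(1-\beta_n)Jy_{j_n}(x_n)\big),\end{cases}\tag{3.2}$$
with $y_j$ as in (1.1). This is algorithm (3.2) of [14] when $C=E$ and the monotone operators and equilibrium data are zero. Our $L$ plays the role of $2k^2$ there.

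The iteration is homogeneous. Replacing $u,x_0,T_j$ by $\lambda u,\lambda x_0,\lambda T_j(\cdot/\lambda)$ multiplies all iterates and residuals by $\lambda>0$.

**Lemma 3.1.** *Let $x^\dagger\in\Gamma$ and $\nu=\mu(2-\mu L)$. For all $x$ and $j$,*
$$\mu r_j(x)^2\le\langle x-x^\dagger,Jx-Jy_j(x)\rangle,\qquad\|y_j(x)-x\|\le2r_j(x),\tag{3.3}$$
$$\phi(x^\dagger,y_j(x))\le\phi(x^\dagger,x)-\nu r_j(x)^2.\tag{3.4}$$
*However the indices $j_n$ are chosen, $\Phi_n=\phi(x^\dagger,x_n)$ satisfies*
$$\Phi_{n+1}\le\beta_n\phi(x^\dagger,u)+(1-\beta_n)\big(\Phi_n-\nu r_{j_n}(x_n)^2\big).\tag{3.5}$$
*In particular, $\Phi_n\le\max\{\Phi_0,\phi(x^\dagger,u)\}$.*

*Proof.* The first inequality is the cutter inequality at $Sx$. The second follows from $\|Jx-Jy_j(x)\|\le\mu r_j(x)$ and $\mu L<2$. Inequality (2.1) then gives (3.4), and the convexity of $\xi\mapsto\phi(x^\dagger,J^{-1}\xi)$ gives (3.5). □

Let $\mathcal R_n(E)$ be the supremum of $\min_{0\le k<n}r(x_k)$ over all problems with a solution in the unit ball, and all runs of (3.2) with $\|u\|,\|x_0\|\le1$ and $\beta_k=1/(k+3)$.

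**Theorem 3.2.** *For every admissible $\mu$ there are $c,C>0$, depending only on $\mu$ and $L$, such that*
$$c\sqrt{\omega(n^{-1/2})}\le\mathcal R_n(E)\le C\sqrt{\omega(n^{-1/2})},\qquad n\ge1 .$$
*The upper bound holds at the iterate whose selected step is shortest. For each $n$, the lower bound holds for a problem with $E_2=\mathbb R^3$ and two Lipschitz cutters, in which no ties occur during the first $n$ steps.*

*Proof.* **Upper bound.** Take $x^\dagger\in\Gamma$ with $\|x^\dagger\|\le1$. Then $\Phi_k\le4$, so all iterates and candidates have norm at most $3$. Summing (3.5) over $\lfloor n/2\rfloor\le k<n$, where $\sum\beta_k\le1$, gives
$$\min_{k<n}r_{j_k}(x_k)^2\le\frac{24}{\nu n}.\tag{3.6}$$
Let $x_k$ be the iterate with the shortest selected step. By (3.3) and the selection rule, every candidate is within $2\sqrt{24/(\nu n)}$ of $x_k$. Lemmas 2.1 and 2.4(a) yield
$$\|Jx_k-Jy_j(x_k)\|\le C'\omega(n^{-1/2})\quad\text{for all }j.\tag{3.7}$$
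By (3.3), $\mu r(x_k)^2\le4C'\omega(n^{-1/2})$.

**Lower bound.** We construct an orbit that oscillates along a ray. The second candidate will make a long step in $E^*$ but a short step in $E$, so it will never be selected.

Apply Lemma 2.4(b) with $t=\sqrt{\beta_n}/24$, and put
$$\xi=J\bar x,\qquad\theta=\tfrac12\sqrt{\langle w,d\rangle},\qquad f=\frac{d}{4\theta^2},\qquad W=\frac{400}\mu .$$
Then $\omega(t)/8\le\theta^2\le1$, $\|f\|\le2$ and $\langle w,f\rangle=1$. Give $\mathbb R^3$ its Euclidean norm and define
$$Sx=\tfrac13\big(\langle x,\xi\rangle,\langle x,f\rangle,\theta\langle x,f\rangle\big),\qquad x^\dagger=\bar x-Ww,\qquad Ju=\xi+f/12 .$$
Then $\|S\|\le1$. The orbit will be $x_k=(1+e_k)\bar x$, where $e_k=(-1)^k\sqrt{\beta_k}/2$ and so $|e_k|<1/3$. The points $Sx_k$ are distinct, and
$$Sx_k-Sx^\dagger=\tfrac13(e_k,W_k,\theta W_k),\qquad W_k=W+e_k\langle\bar x,f\rangle\ge W/2 .$$
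For $k<n$ put
$$A_k=e_k-\frac{e_{k+1}}{1-\beta_k},\qquad B_k=\frac{\beta_k}{12(1-\beta_k)},$$
$$v_{1,k}=\frac3\mu(A_k,B_k,0),\qquad v_{2,k}=\frac{12}\mu\big(0,0,\theta(1+e_k)\big).$$
We have $A_ke_k>0$, $\frac12\sqrt{\beta_k}\le|A_k|\le\frac54\sqrt{\beta_k}$ and $\beta_k/12\le B_k\le\beta_k/8$. Hence
$$\langle v_{1,k},Sx_k-Sx^\dagger\rangle\ge\frac{W\beta_k}{24\mu}>\frac{15\beta_k}{\mu^2}\ge\|v_{1,k}\|^2 .$$
Likewise $\langle v_{2,k},Sx_k-Sx^\dagger\rangle>\|v_{2,k}\|^2$, because $\theta W_k/3>16\theta/\mu\geq\|v_{2,k}\|$. Lemma 2.6 provides cutters $T_1,T_2$ with fixed point $Sx^\dagger$ and $(I-T_j)Sx_k=v_{j,k}$ for $k<n$.

The candidates at $x_k$ are given by
$$Jy_1(x_k)=(1+e_k-A_k)\xi-B_kf,\qquad y_2(x_k)=(1+e_k)\bar y .$$
Since $1+e_k-A_k>0$, comparing the norms of $y_1(x_k)$ and $x_k$ gives
$$\|y_1(x_k)-x_k\|\ge|A_k|-2B_k\ge\tfrac14\sqrt{\beta_k}\ge6t>\|y_2(x_k)-x_k\|.$$
So $j_k=1$, and substitution in (3.2) gives $Jx_{k+1}=(1+e_{k+1})\xi$, as intended. Thus $r(x_k)\ge\|v_{2,k}\|\ge8\theta/\mu$ for all $k<n$. Scaling by $1/(1+2W)$ and applying Lemma 2.1 completes the proof. □

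Next we show that in $\ell_p$ no other use of the selected candidates improves this rate. A *selection method with $n$ calls* is a measurable, possibly randomized procedure of the following kind. At each call it chooses any $x\in E$ and any $\mu\in(0,2]$. It receives the index $j$ and the point $y_j(x)$ of the farthest candidate, with ties going to the smallest index. It has no other access to $S$ or the $T_j$. After $n$ calls it outputs any point of $E$. This covers other weights, inertial terms, and hybrid projections built from the selected candidates.

A consistent linear system $\langle x,g_j\rangle=b_j$ in $\ell_p$ is a problem of the form (3.1) if $Sx=(\langle x,g_j\rangle)_j$ has norm at most one as an operator into $E_2=\ell_q^M$. Here $T_j$ is the metric projection onto the hyperplane on which the $j$th coordinate equals $b_j$. Thus
$$Jy_j(x)=Jx-\mu(\langle x,g_j\rangle-b_j)g_j,\qquad r_j(x)=|\langle x,g_j\rangle-b_j|.$$

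**Theorem 3.3.** *Let $E=\ell_p$, $1<p\le2$. There is $c_p>0$ such that, for every selection method with $n$ calls, the following hold.*

(i) *There is a system of at most $64n$ linear equations, with $\|S\|\le1$ and a solution in the unit ball, on which the output has residual at least $c_pn^{-(p-1)/4}$ with probability at least $3/4$.*

(ii) *There is such a system with all $\|g_j\|=1$ on which the output has residual at least $c_pn^{-(p-1)/2}$ with probability at least $3/4$.*

*Both orders are attained by (3.2) with $u=x_0=0$ and $\beta_k=1/(k+3)$, if it outputs the iterate with the shortest selected step.*

*Proof.* In $\ell_p$, $\omega(t)$ has order $t^{p-1}$ for $t\le1$ [12]. So the last assertion follows from Theorem 3.2 in case (i). In case (ii) it follows from (3.7), since then $\mu r_j(x)=\|Jx-Jy_j(x)\|$. By homogeneity, it suffices to prove the lower bounds with a solution of norm at most $3$.

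**Step 1: The system.** Let $m$ be a power of two with $32n\le m<64n$. Let $h_0=(1,\dots,1),h_1,\dots,h_{m-1}\in\{\pm1\}^m$ be the rows of the Walsh matrix. Put $g_j=m^{-1/q}h_j$, a unit vector of $\ell_q$ supported on the first $m$ coordinates. The first $m$ equations are $\langle x,g_j\rangle=b_j$, where
$$b_0=1,\qquad b_j=\sigma_j/\sqrt m\quad(1\le j<m),$$
and the $\sigma_j$ are independent uniform signs.

Let $\theta=c\,m^{-(p-1)/4}$, where $c>0$ is small and depends only on $p$. For an index $i>m$ to be chosen later, the last equation is
$$\theta x(i)=\theta\quad\text{in case (i)},\qquad x(i)=\theta^2\quad\text{in case (ii)}.$$

Write $X=m^{1/p}(x(1),\dots,x(m))$, and let $\operatorname{Av}$ denote the average over $m$ coordinates. Then $\langle x,g_j\rangle=\operatorname{Av}(h_jX)$. The Hausdorff–Young inequality for the Walsh system states that
$$\Big(\sum_j|\operatorname{Av}(h_jX)|^q\Big)^{1/q}\le(\operatorname{Av}|X|^p)^{1/p}.$$
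Together with $q\geq p$, this gives $\|S\|\le1$. Taking $X=\sum b_jh_j$ gives a solution of norm at most $\|b\|_2+1<3$.

**Step 2: Comparison of the steps.** Fix $x$ and $\mu\in(0,2]$, put $R=\|x\|$, and suppose that
$$v:=\max_{j<m}|\langle x,g_j\rangle-b_j|\ge m^{-1/2}.\tag{3.8}$$
Let $\tau$ be the length of the step for an equation attaining this maximum. We claim that, if $c$ is small enough,
$$\tau>2^{q-1}\psi_R(\mu\theta^2).\tag{3.9}$$

*Case 1: $v\ge1/2$.* Lemma 2.7(a) and the monotonicity of $\psi_R(s)/s$ give $\tau\ge3^{1-q}\psi_R(\mu\theta^2)/(2\theta^2)$. This implies (3.9).

*Case 2: $v<1/2$.* The equation with $j=0$ gives $R\ge\operatorname{Av}|X|>1/2$. Put $K=(\operatorname{Av}X^2)^{1/2}\ge1/2$. By Parseval's identity and (3.8),
$$K\le\sqrt m\,v+\sqrt2\le3\sqrt m\,v .$$
Let $\alpha=p(2-p)=1-(p-1)^2$. Hölder's inequality and the bound $2(p-1)^2\le p$ give
$$\operatorname{Av}|X|^\alpha\ge(\operatorname{Av}|X|)^{2-\alpha}K^{-2(1-\alpha)}\ge\tfrac14(2K)^{-p}.$$
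Hence $\||x|^{2-p}g_j\|_p=(\operatorname{Av}|X|^\alpha)^{1/p}\ge1/(8K)$. Since $\mu v<2R$, Lemma 2.7(b) yields
$$\tau\ge\frac{(3R)^{p-2}\mu v}{24K}\ge\frac{\mu R^{p-2}}{216\sqrt m}.$$
On the other hand, $\mu\le2$, $R\ge1/2$ and $2-q\le p-2$ give
$$\psi_R(\mu\theta^2)\le(\mu\theta^2)^{q-1}R^{2-q}\le C_p\,c^{2(q-1)}\frac{\mu R^{p-2}}{\sqrt m}.$$
This proves (3.9).

Now keep $x$ and $\mu$ fixed and let $i\to\infty$. Then $x(i)\to0$. Since $J$ is norm continuous on $\ell_p$ and $J^{-1}$ is Lipschitz, setting $x(i)$ equal to zero changes the length of the last equation's step by $o(1)$. By Lemma 2.7(c), the upper limit of that length is at most $2^{q-1}\psi_R(\mu\theta^2)$, in both cases (i) and (ii). Therefore, under (3.8), the last equation is not selected at $(x,\mu)$ once $i$ is large enough.

**Step 3: The signs remain mostly unknown.** Run the method with replies computed from the first $m$ equations only, inspecting signs only when needed. At a call, list the $2m-1$ possible candidates: one for $j=0$ and two for every other $j$. Order them by decreasing step length, and then by increasing $j$. Go down the list, inspecting $\sigma_j$ when $j$ occurs, and stop at the first candidate that belongs to the actual system. This is the correct reply.

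Each newly inspected sign stops the scan with probability $1/2$. So the expected number of signs inspected in all $n$ calls is at most $2n$. By Markov's inequality, this number reaches $m/2$ with probability at most $1/8$.

Given the past, the uninspected signs are independent and uniform. Each of them makes (3.8) true at the next call with probability at least $1/2$. Hence (3.8) holds at all $n$ calls with probability at least
$$1-\tfrac18-n2^{-m/2}>\tfrac67 .$$

On this event, for all sufficiently large $i$, the last equation would be selected at none of the calls, and the output $\hat x$ satisfies $|\hat x(i)|\le\theta^2/2$. By Fatou's lemma, some fixed $i$ has both properties with probability at least $3/4$. By averaging, the same is true for some fixed choice of signs.

When both properties hold, the run on the full system coincides with the run just described. Its residual is then at least $\theta/2$ in case (i), and at least $\theta^2/2$ in case (ii). □

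We now determine how far the smoothness assumption can be weakened when no rate is required.

**Theorem 3.4.** *Let $\mu$ be admissible, and let $\beta_n\in(0,1)$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$.*

(i) *If the norm of $E$ is uniformly Gâteaux differentiable, then (3.2) converges strongly to $\Pi_\Gamma u$ for every problem and all $u,x_0$.*

(ii) *Otherwise there are a problem with $E_2=\ell_2$ and two Lipschitz cutters, and a point $x_0$, for which (3.2) with $u=0$ has no ties and no norm convergent subsequence. Moreover, $\|x_n\|\le1$ for all $n$, while every solution has norm at least $2$.*

*Proof.* (i) Let $x^\dagger=\Pi_\Gamma u$. The gradient inequality at $Jx_{n+1}$ for the convex function $\xi\mapsto\phi(x^\dagger,J^{-1}\xi)$, together with (3.4), gives
$$\Phi_{n+1}\le(1-\beta_n)\Phi_n+2\beta_n\langle x_{n+1}-x^\dagger,Ju-Jx^\dagger\rangle .$$
Consider a subsequence along which $\liminf(\Phi_{n+1}-\Phi_n)\ge0$. Along it, (3.5) gives $r_{j_n}(x_n)\to0$. Hence $y_j(x_n)-x_n\to0$ for every $j$, and $x_{n+1}-x_n\to0$. By (3.4) and Lemma 2.2(b),
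$$\nu r_j(x_n)^2\le\|x_n\|^2-\|y_j(x_n)\|^2-2\langle x^\dagger,Jx_n-Jy_j(x_n)\rangle\to0.\tag{3.10}$$
By demiclosedness, all weak cluster points of the subsequence lie in $\Gamma$. So $\limsup\langle x_{n+1}-x^\dagger,Ju-Jx^\dagger\rangle\le0$ along it. Lemma 2.3 gives $\Phi_n\to0$, and hence $x_n\to x^\dagger$.

(ii) The orbit will visit a sequence of nearly flat parts of the dual sphere. Near each of them the second mapping is passed over while the anchor pulls the orbit towards $0$. That mapping is then selected once, and sends the orbit to the next flat part. Put $\sigma=\frac12\inf_n(1-\beta_n)>0$.

**Step 1: Flat segments.** By Lemma 2.2 there are unit vectors $f_k\rightharpoonup f$ and $f_k'\rightharpoonup f'\ne f$ in $E^*$ with $\|f_k+f_k'\|\to2$. Let $v_k$ be a unit vector norming $f_k+f_k'$. Then
$$\phi(v_k,J^{-1}h)\le2-2\langle v_k,h\rangle\to0$$
uniformly over $h\in[f_k,f_k']$. So the diameter of $J^{-1}[f_k,f_k']$ tends to zero.

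At least one of the two trisection points of $[f,f']$ is nonzero. Let $\xi_k$ be the corresponding point of $[f_k,f_k']$, let $d_k=\pm(f_k-f_k')/3$, and divide both by $\|\xi_k\|$, which tends to $1$. Put $w_k=J^{-1}\xi_k$. Along a subsequence,
$$\|\xi_k\|=1,\qquad\xi_k\rightharpoonup\xi\ne0,\qquad d_k\rightharpoonup d\ne0,\qquad w_k\rightharpoonup w,$$
$$\varepsilon_k:=\|J^{-1}(\xi_k-d_k)-w_k\|\to0 .$$
Choose $e\in E$ and the common sign of the $d_k$ so that $\langle e,\xi\rangle>0>\langle e,d\rangle$.

We have $\langle w,\xi\rangle<1$. Otherwise $\|w\|=1$, so $w_k\to w$ by uniform convexity. The norm-to-weak continuity of $J$ would then give $\xi=Jw=\xi-d$, which is false.

Put $\kappa=(1-\langle w,\xi\rangle)/5\in(0,2/5]$ and $\zeta_k=\xi_k-\xi$. Then $\|\zeta_k\|\le2$, $\zeta_k\rightharpoonup0$ and $\langle w_k,\zeta_k\rangle\to5\kappa$. Both iterated limits of $\langle w_k,\zeta_l\rangle$ are zero. So, after passing to a subsequence,
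$$\langle w_k,\zeta_k\rangle\ge4\kappa,\qquad|\langle w_k,\zeta_l\rangle|\le\kappa\sigma/2\quad(l\ne k).\tag{3.11}$$

**Step 2: The operator $S$.** Let $a_0,b_0,a_1,b_1,\dots$ be an orthonormal basis of $\ell_2$. By Lemma 2.5, after passing to a subsequence there is $\gamma>0$ such that
$$S^*a_0=\gamma\xi,\qquad S^*b_0=\gamma d,\qquad S^*a_k=\gamma\zeta_k,\qquad S^*b_k=\gamma(d_k-d)\quad(k\ge1)$$
defines the adjoint of an operator $S:E\to\ell_2$ with $\|S\|\le1$. The same $\gamma$ works for every further subsequence.

**Step 3: The orbit.** Put $\chi=\gamma\kappa\sigma$ and $K=1+2L/\kappa$. Fix $t_*>0$ with
$$8LKt_*\le\kappa\sigma,\qquad Kt_*\le\mu\gamma\chi.$$
Divide the nonnegative integers into consecutive blocks $I_k=\{n_k,\dots,m_k\}$, $k\ge1$, as follows. For $n\in I_k$ put
$$s_n=\prod_{n_k\le i<n}(1-\beta_i),\qquad t_n=t_*K^{n-m_k},$$
where $m_k$ is the first index with $s_{m_k}\le1/2$. The blocks are finite because $\sum\beta_n=\infty$, and $\sigma\le s_n\le1$.

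Let $x^\dagger=We$, where the large constant $W$ is specified in Step 4 and does not depend on further extraction. Passing to a last subsequence, we arrange that for all $k$,
$$\varepsilon_k\le t_{n_k},\qquad|\langle x^\dagger,\zeta_k\rangle|\le\kappa\sigma,\qquad|\langle x^\dagger,d_k-d\rangle|\le\kappa\sigma.\tag{3.12}$$
Define
$$Jx_n=s_n(\xi_k-t_n\zeta_k),\qquad n\in I_k .$$

For $0\le t\le Kt_*$, the point $J^{-1}(\xi_k-t\zeta_k)$ is within $2Lt$ of $w_k$. By (3.11), its pairing with $\zeta_k$ is at least $3\kappa$, and its pairing with any other $\zeta_l$ is at most $\kappa\sigma$. It follows that $N_k(t)=\|\xi_k-t\zeta_k\|$ satisfies
$$\tfrac12\le N_k(t)\le1,\qquad N_k'(t)\le-3\kappa\tag{3.13}$$
on this interval. It also follows that the points $z_n=Sx_n$ satisfy, for $l\geq1$,
$$\langle z_n,a_l\rangle\ge3\chi\quad(n\in I_l),\qquad\langle z_n,a_l\rangle\le\chi\quad(n\notin I_l).\tag{3.14}$$

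For $n\in I_k$ we prescribe the dual steps $g_{j,n}=Jx_n-Jy_j(x_n)$ by
$$g_{1,n}=(K-1)s_nt_n\zeta_k,\qquad g_{2,n}=\begin{cases}s_nd_k,&n<m_k,\\ Jx_n-(1-\beta_n)^{-1}Jx_{n+1},&n=m_k.\end{cases}$$
By (3.13) and the Lipschitz bound for $J^{-1}$, the first step has length between $6Ls_nt_n$ and $2LKt_*\le1/20$.

If $n<m_k$, the second step has length at most $s_n(\varepsilon_k+4Lt_n)\le5Ls_nt_n$, so the first candidate is selected. If $n=m_k$, comparison of norms shows that the second step has length at least $(1-2t_*)-1/2>1/20$, so the second candidate is selected. In both cases (3.2) with $u=0$ produces $x_{n+1}$.

**Step 4: The mappings.** For $n\in I_k$ we have $Jx_n=S^*h_n$, where $h_n=s_n(a_0+(1-t_n)a_k)/\gamma$. Thus $g_{j,n}=\mu S^*v_{j,n}$, where
$$v_{1,n}=\frac{(K-1)s_nt_n}{\mu\gamma}\,a_k,\qquad v_{2,n}=\begin{cases}s_n(b_0+b_k)/(\mu\gamma),&n<m_k,\\ \big(h_n-(1-\beta_n)^{-1}h_{n+1}\big)/\mu,&n=m_k.\end{cases}$$
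The norms $\|v_{2,n}\|$ are bounded by a constant $C_1$ depending only on $\mu,\gamma,\sigma$.

We check that $z_n\mapsto v_{j,n}$ is well defined and Lipschitz. By (3.14), points $z_n$ from different blocks are at least $2\chi$ apart. For $n<n'$ in the same block, (3.13) gives
$$\tfrac12(s_n-s_{n'})+3\kappa\sigma(t_{n'}-t_n)\le\|x_n\|-\|x_{n'}\|\le\frac{\langle z_n-z_{n'},h_n\rangle}{\|x_n\|}\le\frac3\gamma\|z_n-z_{n'}\|.$$
So $s_n$ and $t_n$ are Lipschitz functions of $z_n$. Since $t_{m_k}-t_n\ge t_*(1-1/K)$ for the other $n\in I_k$, the points $z_{m_k}$ are also uniformly separated from all other points. This proves the Lipschitz property.

For $n<m_k$ we have $g_{2,n}=s_nd+s_n(d_k-d)$. The vector $g_{2,m_k}$ is a combination of $\xi,\zeta_k,\zeta_{k+1}$. Its first coefficient is at most $-1/2$, and the other two have modulus at most $1/(2\sigma)$. Hence (3.12) gives
$$\langle v_{2,n},z_n-Sx^\dagger\rangle\ge\frac{c_1W-1}\mu-C_1,\qquad c_1=\min\{\sigma|\langle e,d\rangle|,\tfrac12\langle e,\xi\rangle\}>0 .$$
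Take $W$ so large that the right side exceeds $C_1^2+1$ and $W\langle e,\xi\rangle\ge2$. Lemma 2.6 then provides $T_2$, with $F(T_2)=\{Sx^\dagger\}$.

To define $T_1$, let
$$D=\{y\in\ell_2:\ \langle y,a_l\rangle\le\chi\text{ for all }l\ge1\},$$
and let $P_D$ be the metric projection onto $D$. By (3.12), $Sx^\dagger\in D$. By (3.14), for $n\in I_k$ the vector $z_n-P_Dz_n$ is a multiple of $a_k$ with coefficient at least $2\chi$. Since $\|v_{1,n}\|\le\chi$, we have $v_{1,n}=\lambda_n(z_n-P_Dz_n)$ with $\lambda_n\in(0,1]$. The map $z_n\mapsto\lambda_n$ has some Lipschitz constant $\Lambda>0$. Put
$$\lambda(y)=\min\Big\{1,\inf_n\big(\lambda_n+\Lambda\|y-z_n\|\big)\Big\},\qquad T_1y=y-\lambda(y)(y-P_Dy).$$
Then $(I-T_1)z_n=v_{1,n}$. The mapping $T_1$ is Lipschitz, because $\lambda$ is Lipschitz and equals $1$ outside a bounded set.

Suppose $y_i\rightharpoonup y$ and $y_i-T_1y_i\to0$. Along a subsequence, either $\operatorname{dist}(y_i,D)\to0$ or $\lambda(y_i)\to0$. In the first case $y\in D$. In the second there are indices $n(i)$ with $y_i-z_{n(i)}\to0$ and $\lambda_{n(i)}\to0$. Then $n(i)\to\infty$, and (3.14) again gives $y\in D$. Hence $F(T_1)=D$, and $T_1$ is a demiclosed cutter.

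Finally, $\Gamma=\{x:Sx=Sx^\dagger\}$, so every solution satisfies $\|x\|\ge\langle x,\xi\rangle\ge2$. By (3.13), $\|x_n\|\le1$. Since the blocks are finite and mutually separated, no subsequence of $\{x_n\}$ converges in norm. □

We deduce two corollaries. The second shows that the losses above are caused by the selection rule.

**Corollary 3.5.** *For admissible $\mu$, $\mathcal R_n(E)\to0$ if and only if $E$ is uniformly smooth.*

*Proof.* This follows from Theorem 3.2 and the monotonicity of $\omega$. □

**Corollary 3.6.** *In (3.2), choose $j_n\in\operatorname{argmax}_jr_j(x_n)$ instead. Then, for $\mu$ and $\beta_n$ as in Theorem 3.4, $x_n\to\Pi_\Gamma u$ in every smooth, 2-uniformly convex space. If $\beta_k=1/(k+3)$ and the unit ball contains $u$, $x_0$ and a solution, then $\min_{k<n}r(x_k)\le\sqrt{24/(\nu n)}$.*

*Proof.* Now $r(x_n)=r_{j_n}(x_n)$, so the rate is (3.6). In the proof of Theorem 3.4(i), all residuals tend to zero along the subsequence directly from (3.5). So (3.10), the only use of uniform Gâteaux differentiability, is not needed. □

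## 4. Examples

In this section we show that each of the three kinds of behaviour occurs.

**Example 4.1.** For $E=\ell_{3/2}$, the number of calls that a selection method needs to guarantee residual $\varepsilon$ has order $\varepsilon^{-8}$. For linear equations with unit rows it has order $\varepsilon^{-4}$. The rule of Corollary 3.6 needs $O(\varepsilon^{-2})$ iterations.

**Example 4.2.** Let $E$ be the $\ell_2$-sum of the planes $\mathbb R^2$ with norms $(\|x\|_2^2+\|x\|_{1+1/k}^2)^{1/2}$, $k\ge1$. This space is smooth. Since $\|\cdot\|^2-\|\cdot\|_2^2$ is convex and $\|x\|^2\le3\|x\|_2^2$, we may take $L=3$.

The mapping $J$ acts blockwise and is uniformly continuous on bounded subsets of each block. Finitely supported vectors are dense, so Lemma 2.2(b) holds. However, the squared norm of $(1,t)$ in the $k$th plane tends to $1+t^2+(1+|t|)^2$ as $k\to\infty$. This function has a corner at $t=0$, so $E$ is not uniformly smooth. Here (3.2) always converges, but $\inf_n\mathcal R_n(E)>0$.

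**Example 4.3.** On $\ell_2$, with unit vector basis $\{e_k\}$, let $Ge_k=e_k/k$ and
$$\|x\|^2=\|x\|_2^2+\big(\|x\|_2+\|Gx\|_2\big)^2 .$$
This equivalent norm is 2-uniformly convex with $L=5$, and it is $C^\infty$ away from the origin. As $k\to\infty$,
$$\|e_k+te_1\|^2\to1+t^2+\big(\sqrt{1+t^2}+|t|\big)^2,$$
which has a corner at $t=0$. So the norm is not uniformly Gâteaux differentiable, and Theorem 3.4(ii) applies. Thus uniform smoothness in [14, Theorem 3.3] cannot be replaced even by $C^\infty$ smoothness of the norm.

The mappings in Theorem 3.4(ii) are Lipschitz cutters. We do not know whether divergence can occur when all the $T_j$ are metric projections.
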